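# On the Modes of the Likelihood of Coxian Phase-Type Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a Coxian phase-type model is multi-modal because one distribution can have several representations. We ask whether these representations account for all the modes when data from an $n$-phase Coxian distribution are unlimited. We prove that a mode with positive absorbing rates and at least $n$ distinct lengths of stay always represents the true distribution. With fewer distinct lengths of stay there can be false modes, and we determine exactly which sign patterns of the true density allow them. Three true phases can produce arbitrarily poor false modes, whatever the number of fitted phases. With more true phases, false modes can outnumber the representations exponentially. Infeasible orderings of the phases can also appear as modes.

## 1 Introduction

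A Coxian phase-type distribution with $m$ phases ($m$-CPH) is the law of the absorption time of the Markov chain below, started in phase 1.

$$
\begin{array}{ccccccc}
\boxed{1}&\xrightarrow{\ \lambda_1\ }&\boxed{2}&\xrightarrow{\ \lambda_2\ }&\cdots&\xrightarrow{\ \lambda_{m-1}\ }&\boxed{m}\\
\downarrow{\scriptstyle\mu_1}&&\downarrow{\scriptstyle\mu_2}&&&&\downarrow{\scriptstyle\mu_m}
\end{array}
$$

Downward arrows lead to absorption. Phase $j$ has rate $r_j=\lambda_j+\mu_j$, where $\lambda_m=0$, and expected length of stay (LoS) $1/r_j$.

Different parameters can give the same distribution. This was studied for general phase-type distributions by O'Cinneide (1989) and Telek and Horváth (2007). Cumani (1982) obtained canonical forms, and He and Zhang (2006) described Coxian representations geometrically. Rizk, Burke and Walsh (2019) showed that equivalent non-redundant Coxian representations differ by a permutation of the rates, and that only some permutations need be feasible. Their algorithm lists all representations from one fitted model. Lindqvist (2023) treats related questions for competing risks.

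Rizk, Burke and Walsh present their algorithm as a way of finding all the likelihood modes without repeated fitting. This raises a question: *is every mode a representation of the best-fitting distribution?* If it is not, one fit may lead to a complete list of representations of the wrong distribution. Dependence on starting values is well documented (Marshall and Zenga, 2012). However, we know of no result that says whether inferior modes remain once sampling noise and misspecification are removed.

For other models the answer varies. The limiting likelihood of a correctly specified ARMA model has no false local maxima (Åström and Söderström, 1974). That of an equally weighted Gaussian mixture can have arbitrarily poor ones (Jin et al., 2016). For univariate Gaussian mixtures with free weights, a recent preprint (arXiv:2612.34252) establishes global convergence of the EM algorithm. Results for ordinary mixtures do not settle the Coxian case, since the exponentials in a Coxian density can have negative coefficients.

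The purpose of this paper is to answer the question when the truth has $n$ phases and $m\ge n$ phases are fitted. We show that a false mode must have either a zero absorbing rate or at most $n-1$ distinct LoS values, and that both kinds occur. Write the true density as $\sum c_ie^{-s_it}$ with $s_1<\dots<s_n$. The signs of the $c_i$ exclude false modes with positive absorbing rates if and only if $c_2,\dots,c_n$ all have the same sign.

Section 2 introduces the model and the tools. Section 3 gives conditions under which a mode is a representation. Section 4 constructs false modes and shows that these conditions are sharp. Section 5 discusses the consequences.

## 2 Coxian phase-type distributions

### 2.1 Background

A Coxian density is an exponential polynomial, that is, a function $u(t)=\sum_jp_j(t)e^{-\rho_jt}$ with $\rho_1<\rho_2<\cdots$ and non-zero real polynomials $p_j$. For each $j$ in turn, write a block of $\deg p_j+1$ alternating signs, starting with the sign of the leading coefficient of $p_j$. We call the result the *sign sequence* of $u$. Its first entry is the sign of $u(t)$ for large $t$. We use two classical rules.

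* **(R1)** The number of real zeros of $u$, with multiplicity, is less than the length of its sign sequence.
* **(R2)** The function $u$ changes sign at most as often as its sign sequence does. If all $p_j$ are constant, the same bound holds for its number of real zeros.

For (R1) and the constant case of (R2), see Pólya and Szegő (1976, Part V, Problems 75 and 77). The general case of (R2) follows by replacing $t$ in each $p_j$ by $(1-e^{-\delta t})/\delta$ and letting $\delta\downarrow0$.

Sign sequences, and the role of coalescing exponents in local best approximation, are familiar from approximation by exponential sums (Braess, 1986). Counting sign changes is also a standard route to uniqueness results for mixtures (Jewell, 1982; Lindsay and Roeder, 1993). We borrow both ideas.

### 2.2 The model

The parameter $\theta=(\lambda,\mu)$ has $\lambda_j>0$ and $\mu_j\ge0$ for $j<m$, and $\mu_m>0$. Let $h_{i,j}$ be the density of a sum of independent exponentials with rates $r_i,\dots,r_j$, and put $h_j=h_{1,j}$. If $\pi_j$ is the probability of absorption from phase $j$, the density is

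$$f_\theta=\sum_{j=1}^m\pi_jh_j. \tag{1}$$

We may equally use $(r,\pi)$ as the parameter, where $\pi$ is a probability vector with $\pi_m>0$. We call $\theta$ *interior* if all $\mu_j>0$, or equivalently all $\pi_j>0$. By Cumani (1982), every $f_\theta$ can also be written in the form (1) with the same rates in non-increasing order and with non-negative weights.

Put $q(z)=\prod_j(z+r_j)$. The Laplace transforms of $h_1,\dots,h_m$ form a basis of $\{P/q:\deg P<m\}$, because their numerators have degrees $m-1,\dots,0$. With $D=d/dt$, we have

$$(D+r_1)\cdots(D+r_i)f_\theta=r_1\cdots r_i\sum_{j>i}\pi_jh_{i+1,j}. \tag{2}$$

Let $e_r$ be the exponential density with rate $r>\max_jr_j$. Taking transforms gives

$$h_j=\frac{r_j}{r}\,e_r*h_{j-1}+\Big(1-\frac{r_j}{r}\Big)e_r*h_j,\qquad e_r*h_0:=e_r. \tag{3}$$

Thus a fast phase can be added at the front without changing the distribution, and an interior parameter remains interior.

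### 2.3 Parameter estimation

Let $t_1,\dots,t_N$ be independent observations from an $n$-CPH density $f_0$, and fit $m\ge n$ phases. By (3), the model contains $f_0$. The average log-likelihood $\ell_N(\theta)=N^{-1}\sum_i\log f_\theta(t_i)$ converges to

$$L(\theta)=\int_0^\infty f_0\log f_\theta=\int_0^\infty f_0\log f_0-\mathrm{KL}(f_0\,\|\,f_\theta).$$

A *mode* is a local maximiser. A mode of $L$ is *false* if $f_\theta\ne f_0$.

The function $h_j(t)$ equals $r_1\cdots r_jt^{j-1}$ times the integral of $\exp(-t\sum_ir_ix_i)$ over the unit simplex. Also $\pi_jh_j\le f_\theta\le\max_ir_i$. It follows that, on compact sets of interior points, $\log f_\theta(t)$ and each of its $\theta$-derivatives are bounded by a polynomial in $t$. This justifies the differentiations under the integral sign below. By the uniform law of large numbers, it also gives $\ell_N\to L$ in $C^2$ on such sets, almost surely.

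An interior point with zero gradient is a *second-order point* if its Hessian is negative semidefinite, and a *non-degenerate mode* if its Hessian is negative definite. Every interior mode is a second-order point. Non-degenerate modes persist under $C^2$-small perturbations. In particular, they survive small changes in $f_0$ and appear in $\ell_N$ for all large $N$.

We call $f_0$ *regular* if it has an interior $n$-phase representation and

$$f_0(t)=\sum_{i=1}^nc_ie^{-s_it},\qquad 0<s_1<\dots<s_n,\quad c_i\neq0. \tag{4}$$

Necessarily $c_1>0$. Such a density has at most $n!$ representations with $n$ phases, since there is at most one for each ordering of the $s_i$.

## 3 The false mode problem

We begin with an example, which is verified in Section 4.

**Example 1.** For small $\varepsilon>0$, the density

$$f_0(t)=e^{-t}+\varepsilon\,(-199e^{-t}-250e^{-2t}+972e^{-3t})$$

is a regular 3-CPH density with LoS values $1/3$, $1/2$ and $1$. Its three-phase likelihood $L$ has a non-degenerate false mode whose LoS values tend to $(1/4,1/4,1)$ as $\varepsilon\to0$. The first two fitted values are exactly equal.

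We now show that such ties are unavoidable. For a given $\theta$, let $\rho_1<\dots<\rho_k$ be its distinct rates, with multiplicities $m_1,\dots,m_k$. Let $b_j$ be the coefficient of $t^{m_j-1}e^{-\rho_jt}$ in $f_\theta$. Every $h_i$ contributes non-negatively to $b_1$, and $h_m$ contributes positively, so $b_1>0$.

**Theorem 1.** *Let $f_0$ be any $n$-CPH density, and let $\theta$ be a second-order point of $L$ with $f_\theta\ne f_0$. Then:*

*(a) $f_0-f_\theta$ changes sign at least $m+k$ times on $(0,\infty)$;*

*(b) $k\le n-1$;*

*(c) if there are exactly $m+k$ sign changes, and $\omega$ is the sign of $f_0-f_\theta$ for large $t$, then*

$$\omega\,(-1)^{\sum_{l<j}(m_l+1)}\,b_j\le0\qquad\text{whenever }m_j\ge2. \tag{5}$$

**Remark 1.** We do not assume that $\theta$ is non-redundant. Condition (5) says that separating two equal rates does not improve the fit to second order.

*Proof.* Write $f=f_\theta$. We remove the normalisation by considering, for $c>0$,

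$$J=\int f_0\log(cf_\theta)-\int cf_\theta=L(\theta)+\log c-c.$$

At $(\theta,1)$ the gradient of $J$ vanishes and its Hessian is negative semidefinite. The transform of $cf_\theta$ is $P/q$, and by Section 2.2 we may use $(r,P)$ as local coordinates. Define

$$\Lambda(h)=\int_0^\infty\Big(\frac{f_0}{f}-1\Big)h .$$

This is finite for $h=t^ie^{-\rho_jt}$, since $f$ is bounded below by a positive multiple of $e^{-\rho_1t}$. Along a smooth curve through $f$,

$$\dot J=\Lambda(\dot f),\qquad \ddot J=\Lambda(\ddot f)-\int f_0\,(\dot f/f)^2. \tag{6}$$

We first show that $\Lambda$ vanishes on the $(m+k)$-dimensional space

$$V=\operatorname{span}\{t^ie^{-\rho_jt}:0\le i\le m_j,\ 1\le j\le k\}.$$

Varying $P$ shows that $\Lambda$ vanishes on the subspace $V_0$ spanned by the terms with $i<m_j$. It remains to prove $\Lambda(u_j)=0$, where $u_j$ has transform $1/((z+\rho_j)q)$.

Varying one rate equal to $\rho_j$ gives a derivative equal to $-P(-\rho_j)u_j$ modulo $V_0$. This settles the case $P(-\rho_j)\neq0$. Otherwise write $P=(z+\rho_j)P_1$ and $q=(z+\rho_j)q_1$, and consider the transforms

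$$\frac{P_1}{q_1}+\frac{y}{(z+x)q_1},\qquad (x,y)\text{ near }(\rho_j,0).$$

When $y=0$ these do not depend on $x$, so $J_{xx}=0$. Semidefiniteness forces $J_{xy}=0$, and $J_{xy}=-\Lambda(u_j)$.

(a) Suppose that $f_0-f$ changes sign at exactly $p<m+k$ points. Order the displayed basis of $V$ by $j$ and then by $i$. Some non-zero combination $h$ of its first $p+1$ members vanishes at these points. By (R1), these zeros are simple and $h$ has no others. Hence $(f_0-f)h$ has constant sign, which contradicts $\Lambda(h)=0$.

(b) The sign sequence of $f_0-f$ has length at most $m+n$. Thus (a) and (R1) give $m+k\le m+n-1$.

(c) Let $m_j\ge2$ and $v_j=t^{m_j+1}e^{-\rho_jt}$. Keep $P$ fixed and replace two copies of $\rho_j$ by $\rho_j\pm\eta$. At $\eta=0$ we have $\dot f=0$, and $\ddot f$ has transform $2P/((z+\rho_j)^2q)$. Modulo $V$, therefore, $\ddot f=2b_jv_j/(m_j(m_j+1))$. By (6),

$$b_j\Lambda(v_j)\le0. \tag{7}$$

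Choose a non-zero $h\in V+\operatorname{span}\{v_j\}$ that vanishes at the $m+k$ sign changes. By (R1), these zeros are simple and there are no others, so we may assume $(f_0-f)h\ge0$. By (R2), the sign sequence of $h$ has the full length $m+k+1$ and alternates. It starts with $\omega$. The coefficient $a$ of $v_j$ in $h$ therefore has sign $\omega(-1)^{\sum_{l<j}(m_l+1)}$. Since $0<\Lambda(h)=a\Lambda(v_j)$, inequality (7) gives (5). ∎

Part (b) has the following immediate consequence.

**Corollary 1.** *A mode of $L$ with positive absorbing rates and at least $n$ distinct LoS values is a representation of $f_0$, and hence a global maximiser.*

The next corollary gives a setting in which the representations of one fit do include all the modes of the sample likelihood.

**Corollary 2.** *Let $m=n$ and let $f_0$ be regular. Let $K$ be a compact set of interior points, each with $n$ distinct rates, and suppose that no representation of $f_0$ lies on the boundary of $K$. Almost surely, for all large $N$, the modes of $\ell_N$ in $K$ consist of one point near each representation of $f_0$ in $K$. These modes all have the same density.*

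*Proof.* By $C^2$ convergence, every limit point of modes of $\ell_N$ in $K$ is a second-order point of $L$. By Theorem 1(b), it is a representation of $f_0$.

At a representation, the Hessian of $L$ is minus the Fisher information. This is non-singular because the functions $e^{-s_it}$ and $c_ite^{-s_it}$ are linearly independent. A small ball around the representation therefore eventually contains exactly one mode of $\ell_N$, and this mode converges to its centre.

Finally, permute the rates while keeping the numerator $P$ fixed. This gives a density-preserving homeomorphism between neighbourhoods of any two interior representations, so it takes modes to modes. ∎

For two families of true densities, no condition on the fitted LoS values is needed.

**Theorem 2.** *Let $f_0$ be an $n$-CPH density of the form (4) in which $c_2,\dots,c_n$ all have the same sign. For every $m\ge n$, every second-order point of $L$ is a representation of $f_0$. In particular, there is no interior false mode.*

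**Remark 2.** This covers all mixtures of exponentials and all two-phase densities of the form (4). Theorem 3(a) will show that it fails for every other sign pattern.

*Proof.* Suppose that $\theta$ is a second-order point and $f=f_\theta\neq f_0$. Theorem 1(b) gives $k<n\le m$, so $n\ge2$ and some $m_j\ge2$.

Merge the signs of the $c_i$ and the blocks of $-f$ in order of increasing rate. When rates coincide, put the sign of $c_i$ first. Call the result $S$. The sign sequence of $f_0-f$ is a subsequence of $S$. Deleting entries cannot increase the number of changes, and it decreases that number if it alters the first sign. By Theorem 1(a) and (R2), $S$ has at least $m+k$ changes. If it has exactly $m+k$, then (5) holds with $\omega$ equal to the first entry of $S$.

Block $j$ has length at most $m_j$, so it contains at most $(m_j+1)/2$ copies of a given sign. Equality requires that $m_j$ is odd and that $-b_j$ has that sign. Each entry of $S$ takes part in at most two changes, and the first entry in at most one.

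*Case 1: all $c_i>0$.* Every change involves a minus sign, and these occur only in the blocks. So $S$ has at most $\sum_j(m_j+1)=m+k$ changes. Equality forces $\omega=+$, all $m_j$ odd and all $b_j>0$. This contradicts (5).

In the remaining cases $c_2,\dots,c_n<0$. Then $f_0$ supplies one plus sign. The first block supplies $\lfloor m_1/2\rfloor$ plus signs, because $b_1>0$.

*Case 2: $s_1\le\rho_1$.* The sequence $S$ begins with the plus sign of $f_0$. Its number of changes is at most

$$1+2\lfloor m_1/2\rfloor+\sum_{j>1}(m_j+1)\le m+k.$$

Equality forces $m_1$ to be even. Since $\omega=+$ and $b_1>0$, this contradicts (5) for $j=1$.

*Case 3: $\rho_1<s_1$ and $m_1=1$.* Now $\omega=-$, and there are at most $2+\sum_{j>1}(m_j+1)=m+k$ changes. Equality forces all $m_j$ to be odd and $b_j<0$ for $j>1$. This again contradicts (5).

*Case 4: $\rho_1<s_1$ and $m_1\ge2$.* Here we use the non-negativity of the Coxian weights. Put

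$$T=\prod_{j>1}(D+\rho_j)^{m_j},\qquad \Pi(x)=\prod_{j>1}(\rho_j-x)^{m_j},$$

$$p=e^{\rho_1t}\,Tf,\qquad u=e^{\rho_1t}\,Tf_0=\sum_ic_i\Pi(s_i)e^{-(s_i-\rho_1)t}.$$

Apply (2) to the representation of $f$ with non-increasing rates. It shows that $p$ is a polynomial with non-negative coefficients. Its degree is $m_1-1$, since $b_1>0$. Thus $p$ and $p'$ are positive on $(0,\infty)$.

By Rolle's theorem, each of the $m-m_1$ factors of $T$ reduces the number of positive zeros by at most one. So $u-p$ has at least $m_1+k$ positive zeros, and in particular $u\not\equiv0$. Hence $u'-p'$ has at least $m_1+k-1$ positive zeros. Let $t^*$ be the largest. Differentiating $m_1-1$ more times shows that $u^{(m_1)}$ has at least $k$ zeros in $(0,t^*)$.

Fix $a\in(s_1,s_2)$. The coefficients $c_i\Pi(s_i)$ have the signs of $(a-x)\Pi(x)$ at the points $s_i$. This polynomial has at most $k$ distinct roots and is positive to the left of them all. The coefficients therefore change sign at most $k$ times. By (R2), they change sign exactly $k$ times, and $u^{(m_1)}$ has no zero beyond $t^*$. Having $k$ changes also forces the first non-zero coefficient to be positive.

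It follows that $u'(t)<0$ for large $t$. Since $u'(t^*)=p'(t^*)>0$, the function $u'$ has a zero beyond $t^*$. All derivatives of $u$ tend to zero at infinity, so repeated use of Rolle's theorem gives a zero of $u^{(m_1)}$ beyond $t^*$. This is a contradiction. ∎

## 4 Construction of false modes

We first construct false modes with positive absorbing rates, and then false modes with distinct LoS values.

**Theorem 3.** *Let $m\ge n\ge3$. There is a regular $n$-CPH density $f_0$ for which the $m$-phase likelihood $L$ has a non-degenerate interior false mode. Moreover, any one of the following can be arranged.*

*(a) The rates $s_1<\dots<s_n$ and the signs of $c_2,\dots,c_n$ are prescribed arbitrarily, provided that both signs occur.*

*(b) The mode has exactly $n-1$ distinct rates.*

*(c) With $d=\lfloor(n-1)/2\rfloor$, there are at least $d^{\,m-1}$ such modes, and they have at least $\binom{m+d-2}{d-1}$ different densities.*

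*(d) If $n=3$, the divergence $\mathrm{KL}(f_0\,\|\,f_\theta)$ at the mode exceeds any prescribed number.*

**Remark 3.** Part (a) is the converse of Theorem 2, and part (b) shows that Corollary 1 is sharp. For $m=n$, the ratio $d^{\,n-1}/n!$ grows like $(e/2)^n$ up to polynomial factors. So false modes can outnumber the representations exponentially.

**Remark 4.** Ordering the LoS values does not remove these modes. Any parameter near the ordered representation of an interior mode can be rewritten, with the same density, as a parameter near that mode. The ordered representation is therefore also a mode.

*Proof.* We perturb an exponential distribution, which turns the likelihood into a least-squares criterion. Step 2 is classical rational approximation (Walsh, 1935). The factorisation of the gradient in Step 3 is of a kind known for Laguerre expansions (Clowes, 1965).

***Step 1. Reduction to least squares.*** Rescale time so that $s_1=1$, and take

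$$f_0=e^{-t}+\varepsilon g,\qquad g=\sum_{i=1}^na_ie^{-s_it},\qquad a_1=-\sum_{i\ge2}a_i/s_i .$$

Then $\int g=0$. A chain whose absorbing rates all equal 1 has density $e^{-t}$, whatever its $\lambda_j$. So $e^{-t}$ has an interior representation with rates $(s_n,\dots,s_1)$. For fixed rates the weights depend linearly on the density. Thus $f_0$ is regular for small $\varepsilon>0$, provided that $a_2,\dots,a_n\neq0$.

In the fitted model put $\mu_j=1+\varepsilon u_j$, with $u\in\mathbb R^m$. By Taylor's formula,

$$\log f_\theta(t)=-t+\varepsilon\,w(\varepsilon,\lambda,u;t).$$

Here $w$ and its parameter derivatives are continuous, and are bounded by polynomials in $t$, locally uniformly in the parameters. Put $v=\partial_\varepsilon f_\theta|_{\varepsilon=0}$ and $\langle a,b\rangle=\int_0^\infty a(t)b(t)e^t\,dt$. Define

$$G(\varepsilon,\lambda,u)=\frac{L(\theta)+\int tf_0}{\varepsilon^2}=\int gw+\frac1{\varepsilon^2}\int e^{-t}(\log f_\theta+t). \tag{8}$$

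Since $\int f_\theta=1$, the last integral and its first $\varepsilon$-derivative vanish at $\varepsilon=0$. Its second derivative there is $-\|v\|^2$. So $G$ extends smoothly to $\varepsilon=0$, with

$$G(0,\lambda,u)=\langle g,v\rangle-\tfrac12\|v\|^2.$$

Let $X$ be the chain on $\{1,\dots,m\}$ with forward rates $\lambda_j$ and no absorption. The fitted survival function is $\mathbb E\exp(-\int_0^t\mu_{X_\tau}d\tau)$. Hence

$$v(t)=\frac{d}{dt}\Big(e^{-t}\int_0^t\sum_ju_j\Pr(X_\tau=j)\,d\tau\Big).$$

Let $W_\lambda$ be the $(m+1)$-dimensional space of functions whose transforms are strictly proper with denominator $(z+1)^2\prod_{j<m}(z+1+\lambda_j)$. The formula shows that $v\in W_\lambda$ and $\langle v,e^{-t}\rangle=0$.

The functions $\Pr(X_\tau=j)$ are linearly independent, since they vanish to different orders at zero. So $u\mapsto v$ is a linear bijection onto the orthogonal complement of $e^{-t}$ in $W_\lambda$. As $\langle g,e^{-t}\rangle=0$, we obtain

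$$\max_uG(0,\lambda,u)=\tfrac12\|g\|^2-\tfrac12E,\qquad E=\operatorname{dist}(g,W_\lambda)^2. \tag{9}$$

The function $G(0,\lambda,u)$ is a strictly concave quadratic in $u$. A non-degenerate local minimum of $E$ therefore gives a non-degenerate local maximum of $G(0,\cdot,\cdot)$. This persists as a non-degenerate interior mode of $L$ for small $\varepsilon>0$. Its rates tend to $(1+\lambda_1,\dots,1+\lambda_{m-1},1)$. If $E>0$ the mode is false, because $(f_0-f_\theta)/\varepsilon\to g-v\ne0$ pointwise.

***Step 2. A formula for $E$.*** Put $x_j=\lambda_j+\frac12$, $\sigma_i=s_i-\frac12$ and

$$B(z)=\Big(\frac{z-1/2}{z+1/2}\Big)^2\prod_{j=1}^{m-1}\frac{z-x_j}{z+x_j}.$$

Multiply by $e^{t/2}$ and take Laplace transforms. This maps our inner product space isometrically onto the real Hardy space $H^2$ of the right half-plane. The orthogonal complement of $W_\lambda$ becomes the set of functions that vanish at the zeros of $B$, with multiplicity, which is $BH^2$.

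Multiplication by $B$ is an isometry, and $1/(z+\sigma)$ is the reproducing kernel at $\sigma$. The projection of this kernel onto $BH^2$ is therefore $B(\sigma)B(z)/(z+\sigma)$. Since $B(\sigma_1)=0$,

$$E=\sum_{i,l\ge2}\frac{\gamma_i\gamma_l}{\sigma_i+\sigma_l},\qquad\gamma_i=a_iB(\sigma_i). \tag{10}$$

In particular, $E>0$ unless all $\gamma_i$ vanish.

***Step 3. Local minima of $E$.*** Suppose that no $x_j$ equals any $\sigma_i$, and put

$$A(z)=\sum_{i\ge2}\frac{\gamma_i}{z+\sigma_i},\qquad C(z)=\sum_{i\ge2}\frac{\gamma_i}{z-\sigma_i}=-A(-z).$$

We have

$$\frac{\partial\gamma_i}{\partial x_j}=\gamma_i\Big(\frac1{x_j-\sigma_i}-\frac1{x_j+\sigma_i}\Big),\qquad \frac1{x-\sigma_i}-\frac1{x+\sigma_l}=\frac{\sigma_i+\sigma_l}{(x-\sigma_i)(x+\sigma_l)}.$$

Together these give $\partial E/\partial x_j=2A(x_j)C(x_j)$.

Suppose that $A(x_j)=0$ for every $j$, so that $x$ is stationary. Partial fractions give

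$$\sum_i\frac{\gamma_i}{(x_l-\sigma_i)(x_j+\sigma_i)}=\frac{C(x_l)}{x_j+x_l},\qquad-\sum_i\frac{\gamma_i}{(x_l+\sigma_i)(x_j+\sigma_i)}=A'(x_j)\mathbf 1_{\{x_j=x_l\}}.$$

Therefore

$$\frac{\partial^2E}{\partial x_j\partial x_l}=\frac{2C(x_j)C(x_l)}{x_j+x_l}+2A'(x_j)C(x_j)\big(\delta_{jl}+\mathbf 1_{\{x_j=x_l\}}\big).$$

The first term is a Gram matrix. After equal $x_j$ are grouped, the second is block diagonal, and each block is a multiple of $I+\mathbf 1\mathbf 1^{T}$. Thus $x$ is a non-degenerate local minimum with $E>0$ whenever

$$A(x_j)=0\quad\text{and}\quad A'(x_j)C(x_j)>0\qquad\text{for all }j. \tag{11}$$

The smallest eigenvalue of the Hessian is then at least $2\min_jA'(x_j)C(x_j)$. The first factor of $B$ plays no part in this calculation.

We can now work backwards. We choose numbers $x_j>\frac12$ and a function $A$ satisfying (11), read off its residues $\gamma_i$, and set $a_i=\gamma_i/B(\sigma_i)$. The basic choice, for $0<\alpha<\beta$ and $\kappa\ne0$, is

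$$A(z)=\frac{\kappa\,(z-y)}{(z+\alpha)(z+\beta)},\qquad A'(y)C(y)=\frac{2\kappa^2y}{(y^2-\alpha^2)(y^2-\beta^2)}. \tag{12}$$

It satisfies (11) with all $x_j=y$ whenever $y\notin[\alpha,\beta]$.

***Step 4. The four conclusions.***

(a) Choose $p\ge2$ such that $c_p$ and $c_{p+1}$ are to have opposite signs. Use (12) with $\alpha=\sigma_p$, $\beta=\sigma_{p+1}$ and $y>\beta$. The two residues have opposite signs, while $B(\alpha)$ and $B(\beta)$ have the same sign. So one choice of the sign of $\kappa$ gives $a_p$ and $a_{p+1}$ the required signs. Give the other $a_i$, $i\ge2$, sufficiently small values of the required signs. The non-degenerate minimum persists, and Step 1 applies.

(b) Choose

$$\sigma_2<\sigma_3<y_1<\sigma_4<y_2<\dots<\sigma_n<y_{n-2},\qquad A(z)=\frac{\prod_{j=1}^{n-2}(z-y_j)}{\prod_{i=2}^n(z+\sigma_i)}.$$

All residues are non-zero. Exactly $j+1$ of $\sigma_2,\dots,\sigma_n$ lie below $y_j$, so both $A'(y_j)$ and $C(y_j)$ have sign $(-1)^{n-j}$. Let the $x_j$ take values in $\{y_1,\dots,y_{n-2}\}$, using each value at least once. Then (11) holds. Including the last phase, the resulting mode has at least $n-1$ distinct rates. By Theorem 1(b), it has exactly $n-1$.

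(c) First let $n=2d+1$. For a large number $R$, take $\sigma_2,\dots,\sigma_n$ to be the pairs $(R^p,2R^p)$, $p=1,\dots,d$. Give pair $p$ the coefficients $(R^{p/2},-2R^{p/2})$. Fix a map $\chi:\{1,\dots,m-1\}\to\{1,\dots,d\}$ and write $x_j=R^{\chi(j)}\xi_j$.

Let $R\to\infty$. The terms of (10) that involve two different pairs tend to zero. At the two points of pair $p$, the first factor of $B$ tends to 1. Each factor with $\chi(j)\ne p$ tends to $1$ at both points or to $-1$ at both. These limits hold in $C^2$ on compact sets of positive $\xi$. Hence $E\to\sum_pE_p$, where $E_p$ is the quadratic form (10) with $\sigma=(1,2)$ and

$$\gamma=\Big(\prod_{\chi(j)=p}\frac{1-\xi_j}{1+\xi_j},\ \ -2\prod_{\chi(j)=p}\frac{2-\xi_j}{2+\xi_j}\Big).$$

If no index has $\chi(j)=p$, then $E_p$ is a positive constant. Otherwise let $M$ be the number of such indices, and set all their $\xi_j$ equal to $y$. The equation $A(y)=0$ for $E_p$ reads

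$$\Big(\frac{y-1}{y-2}\Big)^M\Big(\frac{y+2}{y+1}\Big)^{M+1}=2.$$

The left side tends to $\infty$ as $y\downarrow2$ and to 1 as $y\to\infty$. So there is a solution $y>2$. By (12), it gives a non-degenerate minimum of $E_p$ with positive value.

The $E_p$ involve disjoint sets of variables. For large $R$, each of the $d^{\,m-1}$ maps $\chi$ therefore gives its own non-degenerate minimum of $E$. One sufficiently small $\varepsilon$ turns all of them into false modes. If $n$ is even, we first add one more exponential to $g$ with a sufficiently small coefficient.

At a non-degenerate mode, $P$ and $q$ have no common factor, since a cancelled rate could be varied without changing $L$. So the density determines the multiset of rates. Maps with different vectors $(|\chi^{-1}(1)|,\dots,|\chi^{-1}(d)|)$ thus give different densities. There are $\binom{m+d-2}{d-1}$ such vectors.

(d) Use (12) with $y=1$, $\alpha=\sigma_2=2$ and $\kappa=\beta=\sigma_3$, and let $\beta\to\infty$. The residues are

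$$\gamma_2=-\frac{3\beta}{\beta-2},\qquad\gamma_3=\frac{\beta(\beta+1)}{\beta-2}.$$

Since $B(\beta)\to1$, we have $a_3/s_3\to1$, while $a_1$ and $a_2$ converge. Also $A'(1)C(1)\to2/3$. The Hessian of $E$ at $x=(1,\dots,1)$ is therefore uniformly positive definite.

The third term of $g$ contributes

$$\frac{a_3}{s_3}\int_0^\infty e^{-\tau}\,w(\varepsilon,\lambda,u;\tau/s_3)\,d\tau$$

to (8). So $G$ and all its derivatives converge locally uniformly as $\beta\to\infty$. The same holds for the left side of (9), because the quadratic part of $G(0,\lambda,\cdot)$ does not depend on $\beta$. The limit of $G(0,\cdot,\cdot)$ thus has a non-degenerate local maximum. Consequently there are $\varepsilon_0$ and $\beta_0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $\beta\ge\beta_0$, the function $L$ has a non-degenerate interior mode in a fixed bounded set. At these modes $f_\theta\le H$ for a constant $H$.

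Fix a small $\varepsilon$. For all large $\beta$, the first two terms of $f_0$ form a positive multiple of an interior 2-CPH density. Since $a_3>0$, equation (3) shows that $f_0$ is regular.

For large $\beta$, the interval $[0,1/s_3]$ has probability at least $\varepsilon/2$ under $f_0$, and at most $H/s_3$ under $f_\theta$. Restricting the divergence to this interval and its complement gives

$$\mathrm{KL}(f_0\,\|\,f_\theta)\ge\frac\varepsilon2\log\frac{s_3}{H}-\log2,$$

which tends to infinity with $\beta$. ∎

**Example 2.** Take $m=n=3$ and $(\alpha,\beta,y,\kappa)=(\frac32,\frac52,\frac72,2)$ in (12). The residues are $-10$ and $12$, while $B(\alpha)=1/25$ and $B(\beta)=1/81$. Hence $(a_1,a_2,a_3)=(-199,-250,972)$, and the fitted rates tend to $(4,4,1)$. Theorem 1(b) forces the first two to be equal for small $\varepsilon$. This verifies Example 1.

The condition that the absorbing rates be positive is also needed in Corollary 1.

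**Theorem 4.** *Let $m=n\ge3$, and fix $n$ distinct positive rates and $\delta>0$. There is a regular $n$-CPH density with these rates that has exactly two $n$-phase representations, and for which $L$ has a mode with rates within $\delta$ of each of the $n!$ orderings.*

**Remark 5.** For small $\delta$, at least $n!-2$ of these modes are false and have distinct LoS values. By Corollary 1, each of those has a zero absorbing rate.

*Proof.* Label the rates $r_1>\dots>r_n$. Let $f_0=\sum_j\pi_jh_j$, where $\pi_j=\varepsilon^j$ for $j<n$ and $\pi_n$ is the remaining probability. For small $\varepsilon$ this density is regular, because all the exponential coefficients of $h_n$ are non-zero.

Suppose that an ordering first differs from the decreasing one at position $j\le n-2$, where it has rate $r_i<r_j$. If it were feasible, (2) would give

$$(D+r_i)(D+r_1)\cdots(D+r_{j-1})f_0(0)\ge0.$$

Applying (2) in the decreasing order shows that the left side equals

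$$r_1\cdots r_j\,\big(\pi_j(r_i-r_j)+\pi_{j+1}r_{j+1}\big),$$

which is negative for small $\varepsilon$. Only the exchange of the last two rates remains. It replaces $\pi_{n-1}$ by $\pi_{n-1}r_{n-1}/r_n$ and preserves $\pi_{n-1}+\pi_n$, so it is feasible for small $\varepsilon$. There are therefore exactly two representations.

Now fix any ordering. Let $\theta^*$ be the parameter with that ordering and with weights $(0,\dots,0,1)$. Its density is $h_n$, because convolution is commutative. We may assume that $\delta$ is less than $r_n$ and less than half of every gap between the rates. Let $U$ be the compact set of parameters whose rates are within $\delta$ of those of $\theta^*$ and whose last weight is at least $1/2$.

The only point of $U$ with density $h_n$ is $\theta^*$. So there is an $\eta>0$ such that $\|f_\theta-h_n\|_{L^1}\ge2\eta$ on the boundary of $U$ relative to the parameter space. For small $\varepsilon$, Pinsker's inequality gives $\mathrm{KL}(f_0\,\|\,f_\theta)\ge\eta^2/2$ on that boundary. On the other hand, convexity gives

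$$\mathrm{KL}(f_0\,\|\,f_{\theta^*})\le\sum_{j<n}\varepsilon^j\,\mathrm{KL}(h_j\,\|\,h_n)\longrightarrow0.$$

The divergences in the sum are finite, since $|\log h_n(t)|=O(1+t+|\log t|)$.

By Fatou's lemma, $\theta\mapsto\mathrm{KL}(f_0\,\|\,f_\theta)$ is lower semicontinuous. It therefore attains its minimum on $U$, and for small $\varepsilon$ it does so away from the relative boundary. The minimiser is a mode of $L$. There are finitely many orderings, so one $\varepsilon$ serves for all of them. ∎

## 5 Discussion

Equivalent representations account for all the modes of the limiting Coxian likelihood that have positive absorbing rates and distinct lengths of stay. For such modes, the strategy of Rizk, Burke and Walsh (2019) of fitting once and then listing the representations is justified in large samples. Neither condition can be dropped.

Both conditions can be checked on the fitted parameters, without knowing the true number of phases, provided that enough phases were fitted. Tied LoS values or a zero absorbing rate are a reason to refit from other starting values. They need not reflect any feature of the underlying process. In Theorems 3 and 4 the true rates are all distinct, and the true distribution has a representation with positive absorbing rates.

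Three limitations remain. The density in Theorem 3 depends on $m$. The theorem shows that no number of extra phases chosen from $n$ alone excludes false modes, but it does not decide whether one fixed density can have them for every $m$. We have not classified the modes with a zero absorbing rate. Finally, Corollary 2 concerns fixed compact sets and gives no sample size. Finite samples can have further maxima, as is known for mixtures of exponentials (Seidel and Ševčíková, 2004).
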